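\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{Collective stability in undirected dynamic network embedding\\ costs a factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic network embedding is stable if nodes that behave alike receive the same position, up to noise, whenever they are observed. Existing guarantees compare two positions at a time, whereas inference about a community or a whole graph needs such positions to be exchangeable jointly. We determine the cost of this collective stability for undirected networks. Unfolded adjacency spectral embedding (UASE) does not have it: on two independent copies of one random graph, the usual permutation test for change has limiting size 16.6\% at nominal level 5\%. We prove that every collectively stable embedding has local minimax risk at least twice the variance of UASE. We attain this bound by giving each edge to only one of its endpoints, and for sparse graphs the resulting embedding is stable in total variation with no structural assumption on the model. Finally, we show that exact, finite-sample collective stability forces positions to be asymptotically uncorrelated with node activity.
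\end{abstract}

\section{Introduction}

Suppose that we observe undirected graphs $A^{(1)},\dots,A^{(T)}$ on a common set of $n$ nodes, and represent node $i$ at time $t$ by a vector $\hat Y_i^{(t)}\in\R^d$. We would like to read change directly off the resulting point clouds. Gallagher, Jones and Rubin-Delanchy \cite{GJR} identified what this requires of a pair of points. Two nodes that behave alike at one time should have asymptotically the same position and error distribution (cross-sectional stability), and so should one node that behaves alike at two times (longitudinal stability). They proved both properties for unfolded adjacency spectral embedding (UASE) \cite{JR}, which takes a truncated singular value decomposition of $(A^{(1)}|\cdots|A^{(T)})$.

To say that a \emph{community} has moved is to make a statement about order $n$ points at once. Correlations of order $1/n$, which these guarantees cannot see, then matter. What is needed is that the law of the whole embedding be unaffected when positions with the same behaviour are permuted. We call this \emph{collective stability}. The permutation test of \cite{Davis23} and the bootstrap diagnostic of \cite{Dilworth} rely on it, and exchangeability of the same kind underlies conformal prediction across time \cite{Davis25}.

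We work with symmetric matrices $P=(P^{(1)},\dots,P^{(T)})$ and the model
\begin{equation}\label{model}
A^{(t)}_{ij}=A^{(t)}_{ji}\overset{ind}{\sim}\mathrm{Bernoulli}\bigl(P^{(t)}_{ij}\bigr)\quad(i<j),\qquad A^{(t)}_{ii}=0.
\end{equation}
This contains the dynamic latent position model of \cite{GJR}, conditionally on its latent positions. For directed graphs, unfolding gives collective stability at no cost. In \eqref{model}, however, each edge is evidence about both of its endpoints.

Our main result is that this has an exact price, which no choice of method avoids. \emph{Any collectively stable embedding has at least twice the error variance of UASE, in the local minimax sense, and twice is achievable.} The lower bound holds around every block model with a community that is unchanged between two times. It allows arbitrary nonlinear, biased or randomised procedures. The upper bound comes from a spectral algorithm and holds for both dense and sparse graphs. We also prove that the stability must be asymptotic: if it is required exactly, then a node's position cannot respond, to first order, to a change in its activity.

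Section~\ref{sec:example} shows the failure of UASE on the simplest dynamic network. Section~\ref{sec:theory} gives the algorithm, its guarantees and the two impossibility results. Section~\ref{sec:comparison} relates these to other methods and earlier work, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Motivating example}\label{sec:example}

Let $A^{(1)},A^{(2)}$ be independent Erd\H{o}s--R\'enyi graphs with the same edge probability $p$, so that nothing changes. Apply UASE with the correct dimension $d=1$, and let $\delta_i=\hat Y^{(1)}_i-\hat Y^{(2)}_i$. The paired displacement test \cite{Davis23} compares $|\sum_i\delta_i|$ with the values obtained by swapping the two positions of each node at random, that is, with $|\sum_i\pm\delta_i|$.

\begin{proposition}\label{prop:example}
Suppose $p\le1/2$ and $np^2\to\infty$. Then $|\sum_i\delta_i|/\|\delta\|$ converges in law to $|N(0,2)|$, while the conditional law of $\sum_i\pm\delta_i/\|\delta\|$ converges in probability to $N(0,1)$. At nominal level $0.05$, the rejection probability therefore tends to $\mathbb P\{|N(0,2)|>1.96\}\approx0.166$.
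\end{proposition}

To first order, the position of a node is its degree. The degrees sum to twice the number of edges, so the variance of their sum is twice the sum of their variances. The centre of the cloud thus moves further than its scatter can explain.

One repair is to give each edge to one endpoint, chosen at random, and count it twice there. The sum is unchanged and, for small $p$, each individual variance doubles, so the scatter now matches the movement of the centre. This seems wasteful, since the defect lies in a single direction out of $n$. We shall see that nothing cheaper works.

\section{Theoretical background and results}\label{sec:theory}

We call $a=(i,t)$ a \emph{node-time}, and write $P_a$ for row $i$ of $P^{(t)}$, including its diagonal entry. Other arrays are indexed in the same way. As in \cite{GJR}, two node-times behave alike if their rows are equal. An \emph{embedding} is any map, possibly randomised, from the graphs to a pair $(\hat X,\hat Y)$. Here $\hat Y=(\hat Y_a)$ is the array of positions and $\hat X$ is any further output shared by all node-times, which may be empty.

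\begin{definition}
The \emph{instability} of an embedding at $P$ is
\[
\Delta(P)=\max_\pi\TV\bigl\{(\hat X,(\hat Y_a)_a),\ (\hat X,(\hat Y_{\pi(a)})_a)\bigr\},
\]
where $\TV$ is the total variation distance between laws and $\pi$ ranges over permutations with $P_{\pi(a)}=P_a$ for all $a$. The embedding is \emph{collectively stable} on a sequence of classes $\mathcal P_n$ if $\sup_{P\in\mathcal P_n}\Delta(P)\to0$. It is \emph{exactly stable} if $\Delta(P)=0$ for every $P$.
\end{definition}

A level-$\alpha$ permutation test based on any group of such permutations, and any statistic, has size at most $\alpha+\Delta(P)$.

From now on the entries of $P$ lie in $[0,\rho]$. UASE projects each row $A_a$ onto a common anchor. The following algorithm does the same, but uses each edge only once.

\begin{algo}[Split unfolded embedding]\label{alg}
The inputs are the graphs, a dimension $d$, and parameters $\varepsilon\in(0,1)$ and $\kappa,\sigma>0$.
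\begin{enumerate}
\item Independently for each edge $\{i,j\}$ of each graph, reserve it with probability $\varepsilon$, setting $C^{(t)}_{ij}=C^{(t)}_{ji}=1$. Otherwise set exactly one of $D^{(t)}_{ij}$ and $D^{(t)}_{ji}$ to $1$, by a fair coin. All other entries of $C$ and $D$ are zero.
\item From $C$ alone, compute an anchor $\hat X\in\R^{n\times d}$ whose rows have norm at most $\kappa$.
\item Return $\hat X$ and $\hat Y_a=\frac{2}{1-\varepsilon}(D_a\hat X+\sigma G_a)$, where the $G_a$ are independent $N(0,I_d)$ vectors.
\end{enumerate}
\end{algo}

Write $m=\varepsilon n\rho$, which bounds the expected degrees of the reserved graphs.

\begin{theorem}\label{thm:stable}
For all $n$ and $T$, every $P$ with entries in $[0,\rho]$, and every rule for computing the anchor, Algorithm~\ref{alg} satisfies
\[
\Delta(P)\le(3+m)\,\rho\,\bigl\{Tn\,(e^{\kappa^2/\sigma^2}-1)\bigr\}^{1/2}.
\]
\end{theorem}

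The proof shows more. Up to this error, the $nT$ positions are independent given the anchor, and the law of $\hat Y_a$ depends only on $P_a$. No rank or eigengap condition is needed. For bounded degrees and fixed parameters the bound is $O(\sqrt{T/n})$. This gives one answer to the question in \cite{GJR} of how regularised Laplacian or non-backtracking methods can be made stable: use them in step 2.

To measure accuracy we need a low-rank target. Fix $T$ and consider either the \emph{dense regime}, $\rho=1$, or the \emph{sparse regime}, $\rho\to0$ with $n\rho\to\infty$. Let $P_0$ be a sequence of reference models. We assume that the $nT\times n$ matrix with rows $P_{0,a}$ has rank $d$, and that its $d$th singular value is at least a constant multiple of $n\rho$. Let $X\in\R^{n\times d}$ be $\sqrt n$ times its matrix of right singular vectors, and assume that the rows of $X$ have norm at most a constant $\kappa$. These conditions hold with probability tending to one under the finite-rank model of \cite{GJR}. Define the neighbourhoods
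\[
\cN_n(L)=\Bigl\{P:\ \max_{a,j}|P_{aj}-P_{0,aj}|\le L\sqrt{\rho/n},\ \ \max_t\operatorname{rank}P^{(t)}\le L\Bigr\}.
\]
We call $P_aX$ the \emph{noise-free position} of $a$. At $P=P_0$ it is the noise-free UASE position, after a linear change of coordinates common to all node-times. In these coordinates, the central limit theorem of \cite[Proposition 3]{GJR} says that the error of UASE, divided by $\sqrt{n\rho}$, is asymptotically Gaussian with covariance
\[
\Gamma_a=\frac1{n\rho}\sum_jP_{aj}(1-P_{aj})X_j^\top X_j .
\]

We use the following \emph{spectral anchor}. In each $C^{(t)}$, delete the edges at nodes of degree above $2m$. Stack the resulting matrices, take $\sqrt n$ times the leading $d$ right singular vectors, and shrink to length $\kappa$ any row that is longer.

In the dense regime the splitting has to be applied to residuals. Reserve edges and compute $\hat X$ as before. Let $\hat P^{(t)}$ be the best rank-$d$ approximation of $A^{(t)}$, with entries clipped to $[0,1]$. Form $A'$ from $A$ by redrawing each reserved edge and each diagonal entry independently from $\hat P$, and put $F_a=A'_a\hat X\hat X^\top/n$. Draw independent fair signs $s^{(t)}_{ij}$ for $i\le j$, and put $s^{(t)}_{ji}=-s^{(t)}_{ij}$ for $i<j$. Step 3 is replaced by
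\begin{equation}\label{dense}
\hat Y_a=\sum_j\bigl\{A'_{aj}+s_{aj}(A'_{aj}-F_{aj})\bigr\}\hat X_j+\sigma G_a .
\end{equation}

In both regimes take $\sigma^2=\eta n\rho$. In the sparse regime take $m=w^{1/4}$ and $\eta=w^{-1/4}$, where $w=\min(n\rho,1/\rho)$. In the dense regime take $m=n^{1/8}$ and $\eta=1/\log n$. We call the resulting procedure the \emph{split embedding}. It depends on the model only through $d$, $\kappa$ and $\rho$.

\begin{theorem}\label{thm:clt}
In either regime, the split embedding is collectively stable on $\cN_n(L)$ for every $L$. The matrix $\hat W=(X^\top\hat X/n)^{-1}$ exists with probability tending to one and is within $o_P(1)$ of an orthogonal matrix. Along any sequence of $P\in\cN_n(L)$ and node-times $a$ with $\Gamma_a\to\Gamma$,
\[
(n\rho)^{-1/2}\bigl(\hat Y_a\hat W-P_aX\bigr)\longrightarrow N(0,2\Gamma)\quad\text{in law}.
\]
On the event $\|\hat W\|\le2$, the second moment matrix of the left side is $2\Gamma_a+o(1)$, uniformly in $P$ and $a$.
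\end{theorem}

We now show that the factor of two is necessary. Let $T\ge2$ and let $P_0$ be a dynamic stochastic block model, $P^{(t)}_{0,ij}=\rho B^{(t)}_{k(i)k(j)}$. The matrices $B^{(t)}$ are fixed, with entries in $(0,1)$, and each community holds a positive limiting fraction of the nodes. Call community $k$ \emph{unchanged} if row $k$ is the same in $B^{(1)}$ and $B^{(2)}$.

Let $h\ne0$ be a fixed symmetric matrix whose non-zero rows all belong to unchanged communities. Put $H_{ij}=h_{k(i)k(j)}$ and $U=\{i:H_i\ne0\}$. For $a=(i,t)\in U\times\{1,2\}$, define
\[
\mu_a=\frac1{\sqrt{n\rho}}\sum_jH_{ij}P_{aj},\qquad
\gamma_i=\frac1{n\rho}\sum_jH_{ij}^2\,P_{0,aj}(1-P_{0,aj}).
\]
If the columns of $H$ lie in the column space of $X$, then $\mu_a$ is a linear coordinate of the noise-free position, and $\gamma_i$ is the asymptotic variance with which UASE estimates it. With one community and $h=1$, $\mu_a$ is the scaled expected degree. In the four-community example of \cite[Section 2]{GJR}, one can take $h$ to be the indicator of the block $(4,4)$.

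An embedding need not use our coordinates, so we let an oracle decode it. A \emph{read-out} is any function of $(\hat X,\hat Y)$ which returns estimates $(\hat\mu_a)_{a\in U\times\{1,2\}}$ and commutes with the community-preserving permutations of $U\times\{1,2\}$. It may depend on $P_0$. For example, it may align the embedding to the noise-free positions under $P_0$ and then apply an arbitrary function, depending on the community, to each point. Its relative risk is
\[
\mathcal R=\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \sup_{P\in\cN_n(L)}\ \frac{\sum_{a\in U\times\{1,2\}}\E(\hat\mu_a-\mu_a)^2}{2\sum_{i\in U}\gamma_i}.
\]
Replacing $P$ by $A$ in $\mu_a$, which is what UASE does to first order, gives the value $1$.

\begin{theorem}\label{thm:lower}
In either regime, if an embedding is collectively stable on $\cN_n(L)$ for every $L$, then each of its read-outs has $\mathcal R\ge2$. If the columns of $H$ lie in the column space of $X$, then the split embedding has a read-out with $\mathcal R=2$.
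\end{theorem}

The core of the proof is Lemma~\ref{lem:handshake}. In a collectively stable embedding, no bounded measure of a node's displacement can have limiting correlation above $1/\sqrt2$ with the observed change in its weighted degree. A global correction cannot evade this. The embedding must be stable on whichever set of nodes happens to be unchanged, and the changes that matter are too small for that set to be identified.

One might hope to remove the $o(1)$ from the stability guarantee. For count data this is possible. If edges have Poisson$(P^{(t)}_{ij})$ multiplicities and loops have Poisson$(P^{(t)}_{ii}/2)$ multiplicities, then splitting makes the entries of $D$ independent of each other and of $C$, and Algorithm~\ref{alg} is exactly stable. For binary graphs it is not possible at any constant cost.

\begin{theorem}\label{thm:exact}
Consider an exactly stable embedding under \eqref{model}, with $T\ge2$. Let $U$ be a set of $N\ge6$ nodes such that all node-times in $U\times\{1,2\}$ have the same row of $P$. Let $p$ be the edge probability within $U$, suppose $Np(1-p)\ge1$, and put
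\[
\xi_i=\{Np(1-p)\}^{-1/2}\sum_{k\in U\setminus\{i\}}(A^{(1)}_{ik}-p).
\]
Let $g_a\in[-1,1]$ be computed from the output in any way that commutes with permutations of $U\times\{1,2\}$, for instance as $g_a=g(\hat Y_a)$. Then, for an absolute constant $c$,
\[
\E\Bigl(\frac1N\sum_{i\in U}g_{(i,1)}\,\xi_i\Bigr)^2\le cN^{-1/2}.
\]
\end{theorem}

To interpret this, raise the probabilities of the edges from one node $i$ to $U$ at time 1, so that its expected degree within $U$ rises by $x$ standard deviations. By Theorem~\ref{thm:exact} and Lemma~\ref{lem:diff}, the resulting change in $\E g_{(i,1)}$, averaged over $i\in U$, is $O(x^2)+o(1)$. An estimate of that expected degree with a fixed Gaussian limiting error would, after truncation, respond at order $x$. Hence no exactly stable embedding obeys such a central limit theorem uniformly over these alternatives, whatever constant is put in place of two.

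\section{Comparison}\label{sec:comparison}

Table~\ref{tab} summarises the relation between stability and accuracy.

\begin{table}[ht]
\centering
\caption{Collective stability and error variance relative to UASE.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Graphs & Collective stability & Relative variance\\
\midrule
UASE & directed & exact, by the argument of \cite{Davis23} & $1$\\
UASE & undirected & no (Proposition~\ref{prop:example}) & $1$\\
Split embedding & undirected & asymptotic & $2$ (Theorem~\ref{thm:clt})\\
Any method & undirected & asymptotic & at least $2$ (Theorem~\ref{thm:lower})\\
Any method & undirected & exact & no regular limit (Theorem~\ref{thm:exact})\\
\bottomrule
\end{tabular}
\end{table}

The guarantees for UASE in \cite{GJR}, and for its attributed and Laplacian variants in \cite{Ceccherini,Ezoe}, compare the limits of two positions. They are not affected by our results.

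The strongest earlier statement is \cite[Theorem 5]{Davis23}, which asserts exact exchangeability of pairs of positions for any label-invariant method applied to the unfolded matrix. Its proof takes the law of that matrix to be unchanged when two columns with equal means are swapped. When all entries are independent this is correct, and it gives exact collective stability. For undirected graphs the swap destroys the symmetry of the snapshots. Proposition~\ref{prop:example} shows that the consequence does not vanish with $n$, and it contradicts the uniformity of $p$-values stated for undirected graphs in \cite[Theorem 1]{Dilworth}. The dependence created by symmetry is pointed out in \cite{Davis25}, where exchangeability is an assumption, but its cost is not studied there.

The excess variance of the degree sum is classical. It appears in the description by McKay and Wormald \cite{MW} of the degree sequence of a random graph through binomial variables with a common random parameter. Edge splitting is a standard way to separate the stages of an analysis \cite{AS,CRRY,Ancell}, and for Poisson edges it gives exact independence \cite{CRRY,Ancell}. For Bernoulli edges the split graphs are in general far from independent in total variation \cite{ZA}. Theorem~\ref{thm:stable} avoids this by comparing only the smoothed projections of their rows. The random signs in \eqref{dense} are an antisymmetric form of the wild bootstrap \cite{Wu}. The impossibility theorem of \cite{RZS} concerns axioms for embedding a single network and is of a different nature from ours.

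\section{Conclusion}\label{sec:conclusion}

Undirected dynamic networks can be embedded so that all positions with the same behaviour are, asymptotically, jointly exchangeable. The best variance compatible with this is twice that of UASE, and the exchangeability cannot be made exact without losing regular estimation. An analyst who needs only individual positions, or who is willing to recalibrate each downstream test, need not pay this price. One who wants every permutation procedure to be valid on the embedded points must. We leave open the finite-sample choice of $\varepsilon$ and $\sigma$, and whether low rank can be dispensed with in the dense regime.

\begin{thebibliography}{99}
\bibitem{AS} Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{Proceedings of FOCS}.
\bibitem{Ancell} Ancell, E., Witten, D., and Kessler, D. (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.
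\bibitem{Ceccherini} Ceccherini, E., Gallagher, I., Jones, A., and Lawson, D. (2025). Unsupervised attributed dynamic network embedding with stability guarantees. arXiv:2503.02859.
\bibitem{CRRY} Chen, F., Roch, S., Rohe, K., and Yu, S. (2021). Estimating graph dimension with cross-validated eigenvalues. arXiv:2108.03336.
\bibitem{Davis23} Davis, E., Gallagher, I., Lawson, D. J., and Rubin-Delanchy, P. (2023). A simple and powerful framework for stable dynamic network embedding. arXiv:2311.09251.
\bibitem{Davis25} Davis, E., Gallagher, I., Lawson, D. J., and Rubin-Delanchy, P. (2025). Valid conformal prediction for dynamic GNNs. \emph{ICLR}. arXiv:2405.19230.
\bibitem{Dilworth} Dilworth, E., Davis, E., and Lawson, D. J. (2024). Valid bootstraps for network embeddings with applications to network visualisation. arXiv:2410.20895.
\bibitem{Ezoe} Ezoe, H., Matsumoto, H., and Hisano, R. (2025). Unfolded Laplacian spectral embedding: a theoretically grounded approach to dynamic network representation. arXiv:2508.12674.
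\bibitem{GJR} Gallagher, I., Jones, A., and Rubin-Delanchy, P. (2021). Spectral embedding for dynamic networks with stability guarantees. \emph{NeurIPS}. arXiv:2106.01282.
\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
\bibitem{JR} Jones, A. and Rubin-Delanchy, P. (2020). The multilayer random dot product graph. arXiv:2007.10455.
\bibitem{LLV} Le, C. M., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms}, 51:538--561.
\bibitem{LR} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43:215--237.
\bibitem{MW} McKay, B. D. and Wormald, N. C. (1997). The degree sequence of a random graph. I. The models. \emph{Random Structures \& Algorithms}, 11:97--117.
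\bibitem{RZS} Roddenberry, T. M., Zhu, Y., and Segarra, S. (2021). An impossibility theorem for node embedding. arXiv:2105.13251.
\bibitem{Wu} Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Annals of Statistics}, 14:1261--1295.
\bibitem{ZA} Zhou, Z. and Amini, A. A. (2018). Optimal bipartite network clustering. arXiv:1803.06031.
\end{thebibliography}

\appendix
\section{Appendix}

The letter $c$ denotes a constant, not depending on $n$, whose value may change. We use two concentration results for a graph $A$ with independent edges of probability at most $\lambda/n$.
\begin{itemize}
\item[(C1)] If $\lambda\ge\log n$, then $\|A-\E A\|\le c\sqrt\lambda$ with probability at least $1-1/n$ \cite[Theorem 5.2]{LR}.
\item[(C2)] With probability at least $1-1/n$, every graph $\tilde A$ of maximum degree at most $2\lambda$ that is obtained by deleting the edges at no more than $10n/\lambda$ nodes satisfies $\|\tilde A-\E A\|\le c\sqrt\lambda$ \cite[Theorem 1.1]{LLV}.
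\end{itemize}

\subsection*{Proof of Proposition~\ref{prop:example}}

Put $M=(A^{(1)}+A^{(2)})/2$, $K=A^{(1)}-A^{(2)}$, $e=\one/\sqrt n$ and $v=p(1-p)$. The vector $\delta$ is proportional to $Ku$, where $u$ is the leading unit eigenvector of $(A^{(1)})^2+(A^{(2)})^2=2M^2+K^2/2$. Let $u_0$ be the leading unit eigenvector of $M$. By (C1), both $\|K\|$ and $\|M-p\one\one^\top\|$ are $O_P(\sqrt{np})$. With suitable signs, the Davis--Kahan theorem gives
\[
\|u_0-e\|=O_P\{(np)^{-1/2}\},\qquad\|u-u_0\|=O_P\{(np)^{-1}\}.
\]
Hence $\|Ku-Ke\|=O_P(1)$, and $\one^\top K(u-u_0)=O_P(p^{-1/2})=o_P(\sqrt{np})$. Given $M$, the entries $K_{ij}$, $i<j$, have independent fair signs. With $x=u_0-e$,
\[
\E\{(\one^\top Kx)^2\mid M\}=\sum_{i<j}K_{ij}^2(x_i+x_j)^2\le2\|x\|^2\max_i\sum_jK_{ij}^2=O_P(1).
\]
So $\one^\top Ku=\one^\top Ke+o_P(\sqrt{np})$. The variable $\one^\top Ke=2n^{-1/2}\sum_{i<j}K_{ij}$ is asymptotically Gaussian with variance $4(n-1)v$. Chebyshev's inequality gives $\|Ke\|^2=2nv\{1+o_P(1)\}$, which proves the first claim. Bernstein's inequality gives $\max_i|(Ke)_i|=o_P(\sqrt{np})$. Thus $\max_i|\delta_i|/\|\delta\|\to0$ in probability, and Lindeberg's theorem proves the second claim. \hfill$\square$

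\subsection*{Proof of Theorem~\ref{thm:stable}}

The following lemma bounds the joint dependence of all positions by contributions from single edges. We write $I$ for mutual information.

\begin{lemma}\label{lem:info}
Let $\omega_e$ and $G_a$ be mutually independent variables, indexed by the edges and the vertices of a finite graph with no multiple edges (loops are allowed). Let $Y_a$ be a function of $G_a$ and $(\omega_e)_{e\ni a}$, and write $\omega_{-e}=(\omega_f)_{f\ne e}$. The Kullback--Leibler divergence of the law of $(Y_a)$ from the product of its marginals is at most
\[
\sum_{e=\{a,b\},\ a\ne b}I(Y_a;Y_b\mid\omega_{-e}).
\]
\end{lemma}

\begin{proof}
Order the vertices. The divergence equals $\sum_aI(Y_a;Y_{<a})$. Let $\omega^a$ collect the variables on edges not containing $a$. It is independent of $Y_a$, so
\[
I(Y_a;Y_{<a})\le I(Y_a;Y_{<a}\mid\omega^a)=\sum_{b<a}I(Y_a;Y_b\mid Y_{<b},\omega^a).
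\]
Fix $b<a$ and let $e=\{a,b\}$, taking $\omega_e$ constant if this edge is absent. Since $Y_{<b}$ is a function of $(\omega_{-e},G_{<b})$, the term for $b$ is at most $I(Y_a,\omega_{-e},G_{<b};Y_b\mid\omega^a)$. Given $\omega^a$, the variable $Y_b$ is a function of $(\omega_e,G_b)$, and so is independent of $(\omega_{-e},G_{<b})$. By the chain rule the bound equals $I(Y_a;Y_b\mid\omega_{-e},G_{<b})=I(Y_a;Y_b\mid\omega_{-e})$. This is zero if $e$ is absent.
\end{proof}

Put $\beta=e^{\kappa^2/\sigma^2}-1$ and $\theta=n\rho^2\beta$. We may assume $\theta\le1$, since otherwise the bound is trivial, and we may ignore the factor $2/(1-\varepsilon)$. Condition on $(C,\hat X)$. The pairs $\omega_e=(D^{(t)}_{ij},D^{(t)}_{ji})$ are then independent. If $C^{(t)}_{ij}=1$, the pair is $(0,0)$. Otherwise it takes each of the values $(1,0)$ and $(0,1)$ with probability
\[
q=q(p)=\frac{(1-\varepsilon)p}{2(1-\varepsilon p)}\le\frac\rho2,\qquad p=P^{(t)}_{ij},
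\]
and is $(0,0)$ with the remaining probability.

Let $\phi_x$ be the $N(x,\sigma^2I_d)$ density, so that $\int(\phi_x-\phi_0)^2/\phi_0\le\beta$ for $\|x\|\le\kappa$. Given $\omega_{-e}$, the positions of $(i,t)$ and $(j,t)$ are translates of $D^{(t)}_{ij}\hat X_j+\sigma G_{(i,t)}$ and $D^{(t)}_{ji}\hat X_i+\sigma G_{(j,t)}$. When $C^{(t)}_{ij}=0$, the joint density of these two variables minus the product of their marginal densities is
\[
-q^2(\phi_{\hat X_j}-\phi_0)\otimes(\phi_{\hat X_i}-\phi_0),
\]
and each marginal density is at least $\phi_0/2$. Their mutual information is at most the corresponding $\chi^2$ divergence, hence at most $4q^4\beta^2\le\rho^4\beta^2/4$. There are at most $Tn^2/2$ pairs. By Lemma~\ref{lem:info} and Pinsker's inequality, the conditional law of $\hat Y$ is within $\sqrt T\theta/4$ of the product of its marginals.

Let $\nu(P_a)$ be the law of $\sum_{j=1}^nb_j\hat X_j+\sigma G_a$, with independent $b_j\sim\mathrm{Bernoulli}\{q(P_{aj})\}$. The marginal for $a=(i,t)$ is obtained from it by omitting $1+\deg_C(a)$ terms, namely $j=i$ and those with $C_{aj}=1$. We use the Hellinger distance $\|\sqrt f-\sqrt g\|_2$. It dominates total variation and decreases under convolution, and its square is at most $\chi^2$ and is subadditive over products. Each omitted term therefore costs at most $\rho\sqrt\beta/2$, and the product of the marginals is within
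\[
\tfrac12\rho\sqrt\beta\,\Bigl[\sum_a\{1+\deg_C(a)\}^2\Bigr]^{1/2}
\]
of $\bigotimes_a\nu(P_a)$. Since $\E\{1+\deg_C(a)\}^2\le(2+m)^2$, this has expectation at most $(2+m)\sqrt{T\theta}/2$.

The law $\bigotimes_a\nu(P_a)$ is invariant under every row-preserving permutation. The triangle inequality now gives $\Delta(P)\le\sqrt T\theta/2+(2+m)\sqrt{T\theta}\le(3+m)\sqrt{T\theta}$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:clt}}

All bounds are uniform over $\cN_n(L)$. In the sparse regime, Theorem~\ref{thm:stable} gives $\Delta(P)=O(m\sqrt{\rho/\eta})=O(w^{-1/8})$. For the dense regime we need one more lemma.

\begin{lemma}\label{lem:gauss}
Let $V,V'$ be centred random vectors of norm at most $b\le1$. Let $G,G'$ be standard Gaussian vectors, independent of each other and of $(V,V')$. Then $I(V+G;V'+G')\le c\{\|\Cov(V,V')\|_F^2+b^6\}$.
\end{lemma}

\begin{proof}
Let $f$ be the joint density, $f_1,f_2$ its marginals, and $\phi$ the standard Gaussian density. Jensen's inequality gives $f_1,f_2\ge e^{-b^2/2}\phi$. Let $\nu$ be the law of $(V,V')$ minus the product of its marginals. Using $\int\phi(\cdot-x)\phi(\cdot-y)/\phi=e^{\langle x,y\rangle}$ and expanding the exponential,
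\[
I\le e^{b^2}\int\frac{(f-f_1\otimes f_2)^2}{\phi\otimes\phi}=e^{b^2}\sum_{k,l\ge0}\frac1{k!\,l!}\Bigl\|\int x^{\otimes k}\otimes y^{\otimes l}\,d\nu(x,y)\Bigr\|^2.
\]
The terms with $k=0$ or $l=0$ vanish. The term $k=l=1$ is $\|\Cov(V,V')\|_F^2$. In every other term $k+l\ge3$, and the squared norm is at most $4b^{2(k+l)}$.
\end{proof}

\emph{The anchor.} A node has degree above $2m$ in $C^{(t)}$ with probability at most $e^{-m/3}$. By Markov's inequality there are at most $10n/m$ such nodes, except with probability $O(1/m)$. By (C2) and the definition of $\cN_n(L)$, the trimmed stacked matrix is within $c\sqrt m$ of the stacked $\varepsilon P_0$ in operator norm, except with probability $O(1/m)$. The latter matrix has $d$th singular value of order $m$. Wedin's theorem gives an orthogonal matrix $O$ such that, before shrinking, the anchor is within $c\sqrt{n/m}$ of $XO$ in Frobenius norm. Shrinking projects each row onto a ball containing the rows of $XO$, so it does not increase this distance. All rows are bounded, and therefore
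\begin{equation}\label{anchor}
\E\|\hat X-XO\|_F^2=O(n/m).
\end{equation}
In particular $\hat W=O^\top+o_P(1)$.

\emph{Stability in the dense regime.} Define $P^\circ=(1-\varepsilon)P/(1-\varepsilon P)$ entrywise, so that $|P^\circ-P|\le\varepsilon$. Construct $A^\circ,F^\circ,Y^\circ$ in the same way as $A',F,\hat Y$, but redraw from $P^\circ$ in place of $\hat P$. An off-diagonal entry of $A$, given that it is not reserved, already has mean $P^\circ$. Hence $A^\circ$ is independent of $C$, and its entries on and above the diagonal are independent $\mathrm{Bernoulli}(P^\circ)$ variables.

We first compare $\hat Y$ with $Y^\circ$. Couple the redraws by common uniform variables, and let $N_a$ count the entries in which $A'_a$ and $A^\circ_a$ differ. Then $\|\hat Y_a-Y^\circ_a\|\le cN_a$. Given $A$, the count $N_a$ is a sum of independent indicators with total mean
\[
\lambda_a\le\varepsilon\sum_j|\hat P_{aj}-P^\circ_{aj}|+|\hat P_{ai}-P^\circ_{ai}|\le m+1,\qquad a=(i,t).
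\]
So $\E N_a^2\le(m+2)\E\lambda_a$. Before clipping, $\hat P^{(t)}-P_0^{(t)}$ has rank at most $2d$ and operator norm at most $2\|A^{(t)}-P_0^{(t)}\|$. By (C1) its Frobenius and nuclear norms have expectation $O(\sqrt n)$. The sum of the absolute values of its entries thus has expectation $O(n^{3/2})$, and the sum over its diagonal has expectation $O(\sqrt n)$. Clipping reduces these sums, and $|P^\circ-P_0|=O(n^{-1/2})$ entrywise. It follows that $\sum_a\E N_a^2=O(m^2\sqrt n)$. Given everything except the $G_a$, the two outputs are Gaussian with covariance $\sigma^2I$. Their total variation distance is therefore at most $c(\sum_a\E N_a^2)^{1/2}/\sigma=O(mn^{-1/4}\eta^{-1/2})\to0$.

Given $\hat X$, the law of $Y^\circ_a$ depends only on $P_a$. It remains to show that the $Y_a^\circ$ are nearly independent. With $\hat\Pi=\hat X\hat X^\top/n$,
\[
F^\circ_a-P_{0,a}=(A^\circ_a-P^\circ_a)\hat\Pi+(P^\circ_a-P_{0,a})\hat\Pi+P_{0,a}(\hat\Pi-XX^\top/n).
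\]
Since $\|\hat\Pi\|_F\le\kappa^2$, the first two terms have bounded second moment. Applying \eqref{anchor} to the third gives
\begin{equation}\label{fit}
\E\|F^\circ_a-P^\circ_a\|^2=O(n/m).
\end{equation}

Apply Lemma~\ref{lem:info}, given $\hat X$, to the variables $\omega_e=(A^\circ_{aj},s_{aj})$. Take $a=(i,t)$ and $b=(j,t)$ with $i\ne j$, and write $\omega_e=(y,s)$. Let $f$ and $f'$ be the values of $F^\circ_{aj}$ and $F^\circ_{bi}$ when $y$ is set to zero, which alters them by $O(1/n)$. Given $\omega_{-e}$, the positions $Y_a^\circ$ and $Y_b^\circ$ are translates of $V+\sigma G_a$ and $V'+\sigma G_b$, where
\[
V=\{(1+s)y-sf\}\hat X_j-y\hat X_jR_a,\qquad V'=\{(1-s)y+sf'\}\hat X_i-y\hat X_iR_b,
\]
and $R_a=n^{-1}\sum_ks_{ak}\hat X_k^\top\hat X_k$. All these quantities are bounded, and $\E\|R_a\|^2=O(1/n)$. A direct calculation shows that the two scalars in braces have conditional covariance $-(P^\circ_{aj}-f)(P^\circ_{aj}-f')$. By \eqref{fit}, the sum over all pairs of $\E\|\Cov(V,V'\mid\hat X,\omega_{-e})\|_F^2$ is $O(n^2/m)$. Lemma~\ref{lem:gauss}, after centring and dividing by $\sigma$, bounds the expected divergence from independence by
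\[
c\Bigl(\frac{n^2}{m\sigma^4}+\frac{n^2}{\sigma^6}\Bigr)=c\Bigl(\frac1{m\eta^2}+\frac1{n\eta^3}\Bigr)\to0.
\]
Collective stability follows from Pinsker's inequality.

\emph{The limit law.} In both regimes we can write
\[
\hat Y_a=P_a\hat X+\sum_jz_j\hat X_j+r_a,\qquad\E\|r_a\|^2=o(n\rho).
\]
Here the $z_j$ are, given $C$, independent, centred and bounded, with variances $O(\rho)$ and
\[
\E\sum_j\bigl|\Var(z_j\mid C)-2P_{aj}(1-P_{aj})\bigr|=o(n\rho).
\]
In the sparse regime, $z_j$ is $2D_{aj}/(1-\varepsilon)$ minus its conditional mean. The remainder consists of the Gaussian term and a bias of size $O\{\rho(1+m+\deg_C(a))\}$. In the dense regime, $z_j=(1+s_{aj})(A^\circ_{aj}-P^\circ_{aj})$. The remainder consists of the Gaussian term, the terms $\hat Y_a-Y_a^\circ$ and $(P^\circ_a-P_a)\hat X$, whose second moments are $O(m^2)$, and $\sum_js_{aj}(P^\circ_{aj}-F^\circ_{aj})\hat X_j$, whose second moment is $O(n/m)$ by \eqref{fit}.

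The matrix $\hat W$ is a function of $C$. On the event $\|\hat W\|\le2$, the rows of $\hat X\hat W$ are bounded, and $\|\hat X\hat W-X\|_F^2$ has expectation $o(n)$ by \eqref{anchor}. Since $P_{0,a}=P_{0,a}XX^\top/n$, we have $P_{0,a}\hat X\hat W=P_{0,a}X$. Hence
\[
\|P_a\hat X\hat W-P_aX\|\le L\sqrt\rho\,\|\hat X\hat W-X\|_F,
\]
which is negligible. The claims follow by computing the conditional covariance of $\sum_jz_j\hat X_j\hat W$ and applying Lindeberg's theorem given $C$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:lower}}

For the second claim, take $\hat\mu_a=(n\rho)^{-1/2}\hat Y_a\hat W(H_iX/n)^\top$ when $\|\hat W\|\le2$, and otherwise take the value of $\mu_a$ under $P_0$. The second case has vanishing probability and bounded error. Since $H_i=H_iXX^\top/n$, Theorem~\ref{thm:clt} gives $\E(\hat\mu_a-\mu_a)^2=2\gamma_i+o(1)$ uniformly.

For the lower bound we use the following way of differentiating a stability constraint. Here $e$ runs over unordered pairs of distinct nodes at each time.

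\begin{lemma}\label{lem:diff}
Let $Z=\sum_ew_e(A_e-P_e)$ have variance at most $c_0$ under $P$. Let $0<x\le1$, and suppose that $P^x_e=P_e+xw_eP_e(1-P_e)$ lies in $[0,1]$ for all $e$. For any bounded, possibly randomised, statistic $\Phi$,
\[
|\E_{P^x}\Phi-\E_P\Phi-x\,\E_P(\Phi Z)|\le c\,x^2\sup|\Phi|,
\]
where $c$ depends only on $c_0$.
\end{lemma}

\begin{proof}
The likelihood ratio is $\prod_e\{1+xw_e(A_e-P_e)\}$. The terms of its expansion are orthogonal, so its squared $L^2$ distance from $1+xZ$ is at most $e^{c_0x^2}-1-c_0x^2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Let $N=|U|$. For random families indexed by $U$, write $\langle f,g\rangle=N^{-1}\sum_{i\in U}\E(f_ig_i)$, with associated norm $\|\cdot\|$. Put
\[
\xi^t_i=(n\rho)^{-1/2}\sum_{j\ne i}H_{ij}(A^{(t)}_{ij}-P^{(t)}_{ij}),\qquad\zeta=\xi^1-\xi^2,\qquad\bar\gamma=N^{-1}\sum_{i\in U}\gamma_i .
\]
The $\xi_i^t$ have bounded fourth moments, $\bar\gamma$ has a positive limit, and $\|\zeta\|^2=2\bar\gamma+o(1)$ on $\cN_n(L)$.

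\begin{lemma}\label{lem:handshake}
Assume the stability hypothesis of Theorem~\ref{thm:lower}. Let $P\in\cN_n(L)$ satisfy $P_{(i,1)}=P_{(i,2)}$ for all $i\in U$. Let $\delta_i=\psi_i(\hat\mu_{(i,1)})-\psi_i(\hat\mu_{(i,2)})$ for functions $\psi_i:\R\to[-1,1]$. Then, uniformly in $P$ and the $\psi_i$,
\[
\langle\delta,\zeta\rangle\le\frac1{\sqrt2}\,\|\delta\|\,\|\zeta\|+o(1).
\]
\end{lemma}

\begin{proof}
For $J\subseteq U$ put
\[
\delta(J)=N^{-1/2}\sum_{i\in J}\delta_i,\qquad Z(J)=(Nn\rho)^{-1/2}\sum_{j<l;\ j,l\in J}H_{jl}(A^{(1)}_{jl}-A^{(2)}_{jl}).
\]
Each pair contributes to two coordinates of $\zeta$, so $\E Z(J)^2\le\E Z(U)^2=\|\zeta\|^2/2$. Now let $J$ be a uniformly random subset of $U$, independent of everything else. Separating the terms of $\delta(U)Z(U)$ according to whether $i\in\{j,l\}$ gives
\begin{equation}\label{identity}
\frac1N\sum_{i\in U}\delta_i\zeta_i=\delta(U)Z(U)-8\,\E_J\{\delta(J)Z(U\setminus J)\}.
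\end{equation}
We will show that stability controls both terms on the right, after truncation.

For each $J$, let $P^x$ be the perturbation in Lemma~\ref{lem:diff} with $Z=Z(U\setminus J)$, extended to the diagonal by the same formula. The perturbation is an entrywise product of matrices of bounded rank, so all these models lie in $\cN_n(L')$ for one fixed $L'\ge L$. Let $\tau\to0$ be a positive upper bound for $\Delta$ on that class. Put $\Lambda=\tau^{-1/8}$, let $\chi$ be truncation to $[-\Lambda,\Lambda]$, and let $\Omega=\{|\delta(U)|\le\Lambda\}$.

Under $P$, attaching independent fair signs to the $\delta_i$ changes their joint law by at most $\tau$. Hence, using Hoeffding's inequality,
\[
\E\chi\{\delta(U)\}^2\le\|\delta\|^2+\Lambda^2\tau,\qquad\max_J\mathbb P\{|\delta(J)|>\Lambda\}\le\tau':=2e^{-\Lambda^2/8}+\tau .
\]
Multiply \eqref{identity} by $1_\Omega$ and take expectations. The left side becomes $\langle\delta,\zeta\rangle+o(1)$. The first term on the right is at most $\|\delta\|\|\zeta\|/\sqrt2+o(1)$.

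For the second term, note that $\delta(J)=\frac12\delta(U)+\frac12N^{-1/2}\sum_i\pm\delta_i$, with independent fair signs determined by $J$. So $1_\Omega\delta(J)-\chi\{\delta(J)\}$ has $L^4$ norm $O(\Lambda)$. It is non-zero with probability at most $2\tau'$, so its $L^2$ norm is $O(\Lambda\tau'^{1/4})=o(1)$. It therefore suffices to bound $\E[\chi\{\delta(J)\}Z(U\setminus J)]$ for fixed $J$.

Under both $P$ and $P^x$, every node of $J$ has the same row at times 1 and 2. Swapping these two times for all nodes of $J$ negates $\chi\{\delta(J)\}$, so its mean is at most $\Lambda\tau$ in absolute value under both models. Lemma~\ref{lem:diff} with $x=\sqrt\tau$ gives $|\E[\chi\{\delta(J)\}Z(U\setminus J)]|\le c\Lambda\sqrt\tau\to0$.
\end{proof}

\emph{A prior.} Fix $\ell>0$. Let $u_i$, $i\in U$, be independent with density $\ell^{-1}\cos^2\{\pi u/(2\ell)\}$ on $[-\ell,\ell]$, whose Fisher information is $\pi^2/\ell^2$. Put $u_i=0$ for $i\notin U$, and $v_{ij}=P^{(1)}_{0,ij}(1-P^{(1)}_{0,ij})$. Define $P_u$ by adding
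\[
(n\rho)^{-1/2}(u_i+u_j)H_{ij}v_{ij}
\]
to $P^{(t)}_{0,ij}$ for $t=1,2$. Every node of $U$ has the same row at these two times. All models used below lie in $\cN_n(L)$ for some $L$ depending on $\ell$.

Write $\mu_i$ for the common value of $\mu_{(i,1)}$ and $\mu_{(i,2)}$ under $P_u$, and put $e^t_i=\hat\mu_{(i,t)}-\mu_i$. Fix $M>0$, let $\psi_i(y)$ be $y-\mu_i$ truncated to $[-M,M]$, and put $g^t_i=\psi_i(\hat\mu_{(i,t)})$.

\emph{A stable embedding cannot pool the two times.} We claim that, under $P_u$ and uniformly in $u$,
\begin{equation}\label{nopool}
\langle g^1,g^2\rangle\ge-o(1),\qquad\langle g^1,\xi^2\rangle=o(1),\qquad\langle g^2,\xi^1\rangle=o(1).
\end{equation}
Fix $\alpha\in(0,1)$. Partition $U$ into a bounded number of cells, on each of which the community is constant and $u_i$ varies by at most $\alpha$. Take $i\ne j$ in one cell. Then $|\psi_i-\psi_j|\le c\alpha$. Replacing $u_j$ by $u_i$, at one or both times, alters $O(n)$ edge probabilities by $O(\alpha\sqrt{\rho/n})$. This has Kullback--Leibler cost $O(\alpha^2)$, and so changes the law of the graphs by at most $c\alpha$ in total variation.

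After the replacement at both times, $(i,2)$ and $(j,1)$ have equal rows. Stability then gives
\[
\E(g^1_ig^2_i)=\E(g^1_ig^1_j)+O(\alpha)+o(1).
\]
Next let $\Phi=\psi_i(\hat\mu_{(i,1)})-\psi_i(\hat\mu_{(j,1)})$, and let $P_u^x$ be the perturbation in Lemma~\ref{lem:diff} with $Z=\xi^2_i$. This perturbation has rank at most two and affects only time 2. After the replacement at time 1, the rows $(i,1)$ and $(j,1)$ are equal, and swapping them negates $\Phi$. So $\Phi$ has mean $O(\alpha)+o(1)$ under both $P_u$ and $P^x_u$. Taking $x=\sqrt\alpha$ gives
\[
\E(g^1_i\xi^2_i)=\E(g^1_j\xi^2_i)+O(\sqrt\alpha)+o(1).
\]
Average the last two displays over $j$ in the cell of $i$, and then over $i\in U$. The terms $j=i$ have total weight $O(1/N)$. Write $\bar g_S$ for the mean of $g^1$ over a cell $S$. The main terms on the right become
\[
\frac1N\sum_S|S|\,\E\bar g_S^2\ge0\qquad\text{and}\qquad\frac1N\sum_S\E\Bigl(\bar g_S\sum_{i\in S}\xi^2_i\Bigr)=O(n^{-1/2}),
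\]
the latter because $\sum_{i\in S}\xi_i^2$ is centred with variance $O(n)$. Letting $n\to\infty$ and then $\alpha\to0$ proves the first two parts of \eqref{nopool}. The third follows by exchanging the times.

\emph{The risk bound.} From now on expectations include the prior. Put $Q=\|e^1\|^2+\|e^2\|^2$. The supremum in the definition of $\mathcal R$ is at least $Q/(2\bar\gamma)$, so we need only consider those $n$ for which $Q\le4\bar\gamma$.

We integrate by parts in $u_i$, as in the proof of the van Trees inequality \cite{GL}. The likelihood is a positive polynomial in $u$ and the prior vanishes at $\pm\ell$. Hence the expectation of $e^t_i$ times the $u_i$-derivative of the log joint density equals $\partial\mu_i/\partial u_i=\gamma_i+O(1/n)$. That derivative is the sum of $\xi^1_i+\xi^2_i$, a term of $L^2$ norm $o(1)$, and the score of the prior, which has $L^2$ norm $\pi/\ell$. Therefore
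\[
\langle e^t,\xi^1+\xi^2\rangle\ge\bar\gamma-c/\ell-o(1).
\]
By H\"older's and Markov's inequalities, $|\langle e^t-g^t,\xi^1+\xi^2\rangle|\le c\|e^t\|^{3/2}M^{-1/2}$. These constants do not depend on $\ell$ or $M$. Summing over $t=1,2$,
\begin{align*}
2\bar\gamma-\frac c\ell-\frac c{\sqrt M}-o(1)&\le\langle g^1+g^2,\xi^1+\xi^2\rangle\\
&=\langle g^1-g^2,\zeta\rangle+2\langle g^1,\xi^2\rangle+2\langle g^2,\xi^1\rangle\\
&\le\sqrt{\bar\gamma}\,\|g^1-g^2\|+o(1)\ \le\ \sqrt{\bar\gamma Q}+o(1).
\end{align*}
The last line uses Lemma~\ref{lem:handshake} for each $u$, Jensen's inequality and \eqref{nopool}. Letting $n\to\infty$ and then $M\to\infty$ gives $\liminf Q/(2\bar\gamma)\ge2-c/\ell$. Since $\ell$ is arbitrary, $\mathcal R\ge2$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:exact}}

All nodes in this proof lie in $U$. Write $ik^t$ for the pair $\{i,k\}$ at time $t$, and say that it lies in the rows $(i,t)$ and $(k,t)$. For such a pair $e$, put $E_e=(A_e-p)/\sqrt{p(1-p)}$. Fix six distinct nodes $i,j,k,l,y,z$. For distinct node-times $a,b$ and distinct pairs $e,f$, none involving $y$ or $z$, define
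\[
\Phi_{ab}=(g_a-g_{(y,1)})(g_b-g_{(z,1)}),\qquad Q(a,b;e,f)=\E_P(\Phi_{ab}E_eE_f).
\]
The mean of $\Phi_{ab}$ is a polynomial in the edge probabilities, \emph{of degree at most one in each}. In its expansion about $P$, the product of the increments at $e$ and $f$ has coefficient $Q(a,b;e,f)/\{p(1-p)\}$. Exact stability gives three rules.
\begin{enumerate}
\item \emph{If neither $e$ nor $f$ lies in row $a$, then $Q(a,b;e,f)=0$.} Perturbing $e$ and $f$ leaves the rows $a$ and $(y,1)$ equal, and swapping them negates $\Phi_{ab}$. The same holds for $b$.
\item \emph{Let $a=(r,t)$ and $a'=(r',t')$ be distinct from each other and from $b$. Let $e=rs^t$ and $e'=r's^{t'}$ for a node $s\notin\{r,r'\}$. If $f$ lies in neither row $a$ nor row $a'$, then $Q(a,b;e,f)=Q(a',b;e',f)$.} Perturb $e$ and $e'$ by $x$, and $f$ by $x'$. The rows $a$ and $a'$ remain equal, so $\E\Phi_{ab}=\E\Phi_{a'b}$. Compare the coefficients of $xx'$ and discard two terms by rule 1. The same holds for $b$.
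\item $Q((l,2),(k,1);kl^2,kl^1)=Q((l,1),(k,1);kl^2,kl^1)$. Perturb $kl^1$ and $kl^2$ both by $x$, which keeps the rows $(l,1)$ and $(l,2)$ equal, and compare the coefficients of $x^2$. Only the mixed term contributes, because the degree in each probability is at most one.
\end{enumerate}
Rule 3 is the only one that would fail for Poisson edges. Since $Q$ is symmetric in $e$ and $f$, the rules give
\begin{align*}
Q((i,1),(j,1);ik^1,jl^1)
&=Q((i,2),(j,1);ik^2,jl^1)&&\text{(rule 2)}\\
&=Q((l,2),(j,1);kl^2,jl^1)&&\text{(rule 2)}\\
&=Q((l,2),(k,1);kl^2,kl^1)&&\text{(rule 2)}\\
&=Q((l,1),(k,1);kl^2,kl^1)&&\text{(rule 3)}\\
&=Q((i,1),(k,1);kl^2,ik^1)&&\text{(rule 2)}\\
&=Q((i,1),(j,1);kl^2,ij^1)&&\text{(rule 2)}\\
&=Q((i,2),(j,1);kl^2,ij^2)=0&&\text{(rules 2 and 1).}
\end{align*}
We now work at time 1 and drop it from the notation. We have shown that
\begin{equation}\label{six}
\E\{(g_i-g_y)(g_j-g_z)E_{ik}E_{jl}\}=0\quad\text{for all distinct }i,k,y,j,l,z\in U.
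\end{equation}

Let $E=(E_{ik})$ be the symmetric $N\times N$ matrix with zero diagonal. Assign the nodes independently and uniformly to six sets $U_1,\dots,U_6$, with indicator vectors $x_1,\dots,x_6$. Put
\[
V=\sum_{i\in U_1,\,k\in U_2,\,y\in U_3}(g_i-g_y)E_{ik},
\]
and define $V'$ in the same way from $U_4,U_5,U_6$. By \eqref{six}, $\E(VV')=0$. Given $(g,E)$, the variables $V$ and $V'$ have the same law, with mean
\[
\bar V=6^{-3}\sum_{i,k,y\text{ distinct}}(g_i-g_y)E_{ik}=6^{-3}N\,(g-\bar g\one)^\top E\one,
\]
where $\bar g$ is the average of the $g_i$. Hence $\E\bar V^2=-\E\Cov(V,V'\mid g,E)\le\E\Var(V\mid g,E)$.

The sum of the terms of $V$ that involve a given node $r$ is, in absolute value, at most
\[
2N|(Ex_2)_r|,\qquad N|(E(g\circ x_1))_r|+N|(Ex_1)_r|,\qquad\text{or}\qquad2N\|E\|,
\]
according as $r$ lies in $U_1$, $U_2$ or $U_3$. Here $\circ$ is the entrywise product and $\|E\|$ is the operator norm. The squares of these bounds sum over $r$ to at most $cN^3\|E\|^2$. The Efron--Stein inequality gives $\Var(V\mid g,E)\le cN^3\|E\|^2$, and so
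\[
\E\{(g-\bar g\one)^\top E\one\}^2\le cN\,\E\|E\|^2 .
\]
Finally,
\[
(\E\|E\|^2)^2\le\E\operatorname{tr}E^4\le2N^3+\frac{N^2}{p(1-p)}\le3N^3,\qquad\E(\bar g\,\one^\top E\one)^2\le2N^2.
\]
Thus $\E(g^\top E\one)^2\le cN^{5/2}$. Since $N^{-1}\sum_ig_i\xi_i=N^{-3/2}g^\top E\one$, the theorem follows. \hfill$\square$

\end{document}
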